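# Perfect Classification of Functional Data from Three Training Curves by Comparing Second Moment Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines when two groups of functions with the same mean can be classified without error from a finite training sample. The groups are Gaussian, and each curve is split into weakly dependent bands, each observed up to an unknown gain. In band $k$ the two unknown covariance operators have effective rank at least $r_k$, and the sine of the angle between them is at least $\delta_k$. With $n$ curves in the smaller group and at least three in total, we show that the minimax error exponent is, up to constants,
$$\sum_k\min(n\delta_k^4,\;r_k\delta_k^2).$$
If $\sum_k\delta_k^4=\infty$, three labelled curves therefore give error exactly zero, whereas one curve per group is no better than guessing. If the series converges, no finite sample gives zero error, even when the two laws are mutually singular. The optimal classifier adds logarithms of cross-ratios of inner products and estimates no eigenfunction. We also obtain a criterion for individual pairs of laws in terms of the second moments of scaled functions, and exact clustering of finitely many unlabelled curves.

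**Keywords**: Cross-ratio, Feldman–Hájek theorem, Functional data analysis, Minimax risk, Perfect classification, Second moment structure.

## 1 Introduction

Brain signals recorded under different conditions often have the same mean, so a classifier has to use their second moments. Jiao, Frostig & Ombao (2020) proposed to scale each curve to norm one and compare second moment operators in Hilbert–Schmidt norm. They argued that classification becomes nearly perfect in large samples if the discrepancy extends over a wide range of frequencies. Their error bound does not establish this. Its numerator increases with the dimension, and its denominator is at most 2 after scaling. Two questions remain: how much discrepancy does perfect classification require, and how many training curves?

The main result of this article answers both. The required condition is the divergence of a series of *fourth* powers of the relative discrepancies in the bands. When it holds, the sample size need not grow, because three labelled curves already give zero error. These facts follow from matching bounds on the minimax risk at every sample size.

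For known Gaussian laws, perfect classification is equivalent to mutual singularity, which the Feldman–Hájek theorem describes by a series of squares; see Berrendero et al. (2018). For unknown laws, Delaigle & Hall (2012), Cuesta-Albertos & Dutta (2016) and Dai et al. (2017) obtained errors that vanish as the training sample grows. Wakayama & Imaizumi (2021) proved exponential rates under a condition on the means and a boundedness assumption that excludes Gaussian processes. Wang et al. (2021) found the minimax excess risk for equivalent Gaussian laws with common eigenfunctions. Quadratic variation identifies certain parameters from one path (Baxter 1956), but it relies on a specific local form of the covariance.

Fixed sample sizes have been studied for multivariate data. Hall & Pham (2010) treated location differences in growing dimension, and Sarkar & Ghosh (2020) treated differences in location, scale or marginal distributions. A separation of order $n^{-1/4}$ appears in Hall & Pham (2010) and in the likelihood-free testing theory of Gerber & Polyanskiy (2022), and our fourth powers have the same origin. Bleakley & Ramdas (2026) showed that one observation per group suffices to beat chance, though by no uniform margin.

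The present results differ from this work in the following ways.

- The error is exactly zero at a finite sample size, and both the condition and the least number of curves are sharp.
- The covariances within a band are arbitrary. No common eigenfunctions, eigenvalue gaps, sparsity or bounded condition numbers are assumed.
- One formula gives the order of the error exponent for all sample sizes.
- For independent bands of growing effective rank, the discrepancy of Jiao et al. (2020), normalized band by band, gives a necessary and sufficient condition for each pair of laws.

Section 2 gives notation. Section 3 presents the model, the classifier and the theorems. Section 4 contains an example, and Section 5 concludes. The proofs are in the appendix.

## 2 Preliminaries

- Let $H_1,H_2,\ldots$ be mutually orthogonal finite-dimensional subspaces of $L^2[0,1]$, called *bands*. Frequency bands and wavelet levels are examples. We write $x_k$ for the projection of $x$ on $H_k$, and $\langle x,y\rangle_k=\langle x_k,y_k\rangle$.

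- The Hilbert–Schmidt and operator norms are $\|\cdot\|_{\mathcal S}$ and $\|\cdot\|_{op}$. For positive definite $A,B$, define
$$r(A)=\frac{\|A\|_{\mathcal S}^2}{\|A\|_{op}^2},\qquad \delta(A,B)^2=\min_{t}\frac{\|A-tB\|_{\mathcal S}^2}{\|A\|_{\mathcal S}^2}=1-\frac{(\operatorname{tr}AB)^2}{\|A\|_{\mathcal S}^2\|B\|_{\mathcal S}^2}.$$
Thus $r(A)\ge1$ is an effective rank, and $\delta$ is the sine of the angle between $A$ and $B$. The cosine is the RV coefficient of Escoufier (1973).

- A centered Gaussian curve $X$ has *dependence constant* $K\ge1$ if, for all $l$ and $v_k\in H_k$,
$$\operatorname{var}\Big(\sum_{k\le l}\langle X,v_k\rangle\Big)\le K\sum_{k\le l}\operatorname{var}\langle X,v_k\rangle. \tag{1}$$
Independent bands give $K=1$. If the covariance lies between $aD$ and $bD$ for an operator $D$ that preserves each band, then (1) holds with $K=b/a$. With Fourier bands, this covers every Gaussian law whose Cameron–Martin space is a periodic Sobolev space.

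- Throughout, $\xi$ is a standard normal vector and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 3 Model, optimality, and algorithm

### 3.1 General setting

We have $n_0\ge1$ curves $X^{(i)}$ from group $\Pi_0$, $n_1\ge1$ curves $Z^{(i)}$ from group $\Pi_1$, and a new curve $Y$ from one of the groups. All curves are independent, and $n=\min(n_0,n_1)$. Unless stated otherwise, the groups are centered Gaussian laws, with positive definite covariances $A_k$ and $B_k$ on $H_k$.

Each band of each curve is observed after multiplication by its own unknown *gain*, an arbitrary positive random variable. In effect, only the scaled functions $X_k/\|X_k\|$ can be relied on.

Fix $K\ge1$, numbers $0\le\delta_k\le1/2$, and integers $1\le r_k\le\frac12\dim H_k$. Let $\mathcal G$ be the class of pairs of laws that satisfy (1) and
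$$\delta(A_k,B_k)\ge\delta_k,\qquad \min\{r(A_k),r(B_k)\}\ge r_k,\qquad k\ge1.$$
The choice $r_k=1$ puts no restriction on the spectra. The minimax risk $R(n_0,n_1)$ is the infimum, over all possibly randomized classifiers, of the largest error probability over $\mathcal G$, the gains and the group of $Y$.

### 3.2 Gaussian functions

A few curves cannot estimate a covariance operator, nor even the normalization needed to compare different bands. We therefore use the cross-ratio
$$Q_k(x,x';z,z')=\log\left|\frac{\langle x,x'\rangle_k\langle z,z'\rangle_k}{\langle x,z'\rangle_k\langle z,x'\rangle_k}\right|,$$
in which all gains cancel. Let $L(A,B)=E\log|\langle X,Z\rangle|$ for independent $X\sim N(0,A)$ and $Z\sim N(0,B)$, and put
$$J(A,B)=L(A,A)+L(B,B)-2L(A,B).$$
For four independent curves, $Q_k$ has mean zero if $x$ and $z$ come from the same group. It has mean $J(A_k,B_k)$ if $x,x'$ come from one group and $z,z'$ from the other. Theorem 1 separates these two values in every dimension.

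**Theorem 1.** *For all positive definite matrices $A,B$,*
$$J(A,B)\ge\frac19\log\frac{\|A\|_{\mathcal S}\|B\|_{\mathcal S}}{\operatorname{tr}AB}\ge\frac{\delta(A,B)^2}{18}.$$

**Remark:** $J$ has the form of an energy distance (Székely & Rizzo 2013), but it can be negative for non-Gaussian laws. Indeed, the Fourier coefficients of $\log|\cos\theta|$ alternate in sign.

Write
$$e_k=\min(n\delta_k^4,\;r_k\delta_k^2),\qquad \mathcal E_n=\sum_ke_k .$$

**Algorithm 1** Cross-ratio classifier, for $n_0+n_1\ge3$

**Step 1.** If $n\ge2$, form $m=\lfloor n/2\rfloor$ disjoint quadruples $(X,X',Z,Z')$, with two training curves from each group. Let $T_k$ be the average over the quadruples of
$$\log\left|\frac{\langle Y,X\rangle_k\langle Y,X'\rangle_k\langle Z,Z'\rangle_k}{\langle Y,Z\rangle_k\langle Y,Z'\rangle_k\langle X,X'\rangle_k}\right|. \tag{2}$$
If $n=1$, label the groups so that $n_0\ge2$, and set $T_k=\delta_k^2/36-Q_k(X^{(1)},X^{(2)};Y,Z^{(1)})$.

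**Step 2.** Compute $D_l=\sum_{k\le l}\min(n\delta_k^2,r_k)\,T_k$.

**Step 3.** If $\mathcal E_n<\infty$, take $l$ with $\sum_{k\le l}e_k\ge\mathcal E_n/2$, and choose $\Pi_0$ when $D_l>0$. If $\mathcal E_n=\infty$, take $l_j$ with $\sum_{k\le l_j}e_k\ge j$, and choose $\Pi_0$ when $D_{l_j}>0$ for all large $j$. Otherwise choose $\Pi_1$.

The next theorem is the main result.

**Theorem 2.** *If $n_0+n_1\ge3$, then*
$$\tfrac14\exp(-16\,\mathcal E_n)\le R(n_0,n_1)\le\exp(-c\,\mathcal E_n/K),$$
*and Algorithm 1 achieves the upper bound. In particular,*
$$R(n_0,n_1)=0\quad\text{if and only if}\quad\sum_k\delta_k^4=\infty .$$
*The lower bound holds even if all gains equal one. In the remaining case, $R(1,1)=1/2$.*

As $n\to\infty$, $\mathcal E_n$ increases to $\sum_kr_k\delta_k^2$. Up to a constant, this is the Feldman–Hájek series of the least favorable pairs. The theorem thus connects the criterion for known laws with the criterion for a finite sample.

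**Remark:** If only $l$ bands are recorded, set $\delta_k=0$ for $k>l$. The theorem then gives the minimax error at that resolution.

### 3.3 Scaled functions

We next show that the fourth power also governs individual pairs of laws, and we relate it to the method of Jiao et al. (2020). Let $S_{gk}$ be the second moment operator of the scaled function $X_k/\|X_k\|$ in group $g$. Put
$$\pi_k=\|S_{0k}\|_{\mathcal S}+\|S_{1k}\|_{\mathcal S},\qquad\rho_k=\|S_{0k}-S_{1k}\|_{\mathcal S}/\pi_k .$$
Take $X,X'$ from $\Pi_0$ and $Z,Z'$ from $\Pi_1$. After scaling every band of every curve to norm one, define
$$G_k=\langle Y,X\rangle_k^2+\langle Y,X'\rangle_k^2-\langle X,X'\rangle_k^2-\langle Y,Z\rangle_k^2-\langle Y,Z'\rangle_k^2+\langle Z,Z'\rangle_k^2 .$$
Squared inner products are used similarly for testing by Li & Chen (2012). We have
$$E(G_k\mid Y)=\|Y_k\otimes Y_k-S_{1k}\|_{\mathcal S}^2-\|Y_k\otimes Y_k-S_{0k}\|_{\mathcal S}^2,$$
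which is the centroid statistic of Jiao et al. (2020) in band $k$.

**Theorem 3.** *Suppose that the bands are independent in each group.*

*(a) Let the two laws be arbitrary, with bands that are almost surely nonzero. Suppose that $E\langle U,U'\rangle_k^4=O(\pi_k^4)$ for independent band-scaled curves $U,U'$ from the same or different groups. If $\sum_k\rho_k^4=\infty$, then almost surely*
$$\sum_k\frac{w_kG_k}{\pi_k^2}=\begin{cases}+\infty,&Y\in\Pi_0,\\-\infty,&Y\in\Pi_1,\end{cases}\qquad\text{where } w_k=\frac{\rho_k^2}{1+\sum_{j\le k}\rho_j^4}.$$

*(b) Fix a Gaussian pair for which $r_k^*=\min\{r(A_k),r(B_k)\}$ satisfies $\sum_k\log(1+r_k^*)/r_k^*<\infty$. Let $\mathcal O$ consist of all pairs obtained from it by applying an orthogonal map within each band and by interchanging $A_k$ and $B_k$ in any set of bands. For any $n_0,n_1\ge2$, the minimax risk over $\mathcal O$ is zero if and only if $\sum_k\rho_k^4=\infty$.*

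In part (b) the classifier may know the two spectra in each band and the relative position of the eigenvectors. If the series converges, this knowledge still does not give zero error.

### 3.4 Multiple groups without labels

The cross-ratio can also be used without labels and without knowing $K$, the ranks or the number of groups.

**Theorem 4.** *Fix $w_k\ge0$ with $\sum_kw_k^2<\infty$. Consider finitely many independent curves from centered Gaussian groups that satisfy (1) for some $K$. Suppose that $\sum_kw_k\delta(A_k,B_k)^2=\infty$ for the band covariances of any two distinct groups. The following hold almost surely.*

*(a) Suppose that each group contributes at least two curves. Whatever the gains, two curves $X,Z$ belong to the same group if and only if $\sum_kw_kQ_k(X,X';Z,Z')$ converges for every two other curves $X',Z'$.*

*(b) If all gains equal one, two curves $X,Z$ belong to the same group if and only if the following series converges:*
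$$\sum_kw_k\log\left|\frac{\|X_k\|^2-\|Z_k\|^2}{2\langle X,Z\rangle_k}\right|.$$

**Remark:** The single choice $w_k=k^{-1/2}/\log(k+1)$ works whenever $\liminf_k k^{1/4}\delta(A_k,B_k)>0$, and the exponent $1/4$ is optimal by Theorem 2. If $\sum\delta_k^4=\infty$, the weights $w_k=\delta_k^2/(1+\sum_{j\le k}\delta_j^4)$ work throughout $\mathcal G$. By part (b), *one* labelled curve then suffices when there are no gains.

## 4 An example

Let $H_k$ be spanned by the eigenfunctions of Brownian motion with indices $2^k-1,\ldots,2^{k+1}-2$. Take $r_k=2^{k-1}$ and $\delta_k=k^{-\gamma}/2$ with $\gamma\ge0$.

Multiply the least favorable covariances in the proof of Theorem 2 by $4^{-k}$. Both laws then have the Cameron–Martin space of Brownian motion. They also have the same mean and the same variance in every coordinate. They are mutually singular for every $\gamma$, because $\sum_k2^k\delta_k^2=\infty$, so their Bayes error is zero.

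The minimax risk nevertheless depends sharply on $\gamma$. For $\gamma\le1/4$ it is zero with three training curves. For $\gamma>1/4$ it is positive at every sample size. Splitting $\mathcal E_n$ where $2^k\approx nk^{-2\gamma}$ gives
$$-\log R(n,n)\asymp n(\log n)^{1-4\gamma},\qquad n\to\infty .$$

## 5 Conclusion

Perfect classification from a finite sample is governed by the fourth powers of the relative discrepancies in the bands. Either three labelled curves suffice or no finite number does.

The results have limits. Zero error needs infinitely many informative bands, and the curves must be independent. A discrepancy that lies only in the covariance between two bands is detected only after those bands are merged. We have not determined the sharp constant in the exponent.

## A Technical proofs

The facts on majorization used below are in Marshall et al. (2011). We write $\psi(x)=\log\sum_ie^{x_i}$. The Hessian form of $\psi$ is $\sum_{i<j}p_ip_j(v_i-v_j)^2$, where $p_i=e^{x_i-\psi(x)}$. It lies between $0$ and $\|v\|^2$.

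**Proof of Theorem 1.** Let $f(x)=E\log\sum_ie^{x_i}\xi_i^2$ and $q=\sum_ip_i\xi_i^2$. The Hessian form of $f$ is
$$\sum_{i<j}p_ip_j\,E(\xi_i^2\xi_j^2q^{-2})\,(v_i-v_j)^2 .$$
Jensen's inequality under the probability density $\xi_i^2\xi_j^2$ gives
$$E(\xi_i^2\xi_j^2q^{-2})\ge\{E(\xi_i^2\xi_j^2q)\}^{-2}=(1+2p_i+2p_j)^{-2}\ge1/9 .$$
Hence $\phi=f-\psi/9$ is convex. It is also symmetric, so it is monotone under majorization.

Let $a,b,z$ be the decreasingly ordered logarithms of the eigenvalues of $A,B,AB$. By Horn's inequality, $a+b$ majorizes $z$. Therefore
$$\phi(z)\le\phi(a+b)\le\tfrac12\phi(2a)+\tfrac12\phi(2b).$$
Conditioning on one of the two vectors shows that $2L(A,B)=f(z)+E\log\xi_1^2$. Thus
$$J=\tfrac12f(2a)+\tfrac12f(2b)-f(z)\ge\tfrac19\{\tfrac12\psi(2a)+\tfrac12\psi(2b)-\psi(z)\}.$$
This is the first inequality. The second follows from $-\log(1-\delta^2)\ge\delta^2$. $\square$

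The proof of Theorem 2 needs three lemmas. The first controls logarithms of quadratic forms by their own variance, however degenerate the forms are.

**Lemma 1.** *Let $q_0,q_1,\ldots$ be nonzero real quadratic forms, and let $W=\log|q_0(\xi)/q_1(\xi)|$.*

*(i) We have $\operatorname{var}W\le2\pi^2$, and $\log Ee^{s(W-EW)}\le Cs^2\operatorname{var}W$ for $|s|\le c$.*

*(ii) If $Ee^{-W}=1$, then $\operatorname{var}W\le C\,EW$.*

*(iii) If $T=\sum_{i=1}^6\theta_i\log|q_i(\xi)|$ with $|\theta_i|\le1$, then $\log Ee^{s(T-ET)}\le Cs^2$ for $|s|\le c$.*

*Proof.* We use the Gaussian rotation device of Maurey and Pisier. Let $\xi'$ be an independent copy of $\xi$, and put $\xi_\theta=\xi\cos\theta+\xi'\sin\theta$. For each $\theta$, the pair $(\xi_\theta,\xi_{\theta+\pi/2})$ has the law of $(\xi,\xi')$.

Fix $(\xi,\xi')$ outside a null set, and put $w=e^{2\mathrm i\theta}$. Then $w\,q_i(\xi_\theta)$ is a nonzero polynomial in $w$ of degree at most two. Reflecting its roots in the unit circle where necessary, we obtain
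$$|q_i(\xi_\theta)|=\kappa_i|1-z_iw||1-z_i'w|,\qquad\kappa_i>0,\quad|z_i|,|z_i'|\le1 .$$
It follows that $W(\xi_\theta)-W(\xi_{\theta+\pi/2})=\operatorname{Re}F(w)$, where $F$ is a signed sum of four functions $\log\{(1-zw)/(1+zw)\}$. The function $F$ is analytic in the unit disc, with $F(0)=0$ and $|\operatorname{Im}F|\le2\pi$.

On the circle, Parseval's identity gives $\|\operatorname{Re}F\|_2=\|\operatorname{Im}F\|_2\le2\pi$. The conjugate function theorem of M. Riesz gives $\|\operatorname{Re}F\|_p\le Cp\|\operatorname{Im}F\|_p$ for $p\ge2$. Since $\operatorname{Im}F$ is bounded, $\|\operatorname{Re}F\|_p^p\le(Cp)^p\|\operatorname{Re}F\|_2^2$. Averaging over $(\xi,\xi')$ shows that $\Delta=W(\xi)-W(\xi')$ satisfies
$$E\Delta^2\le4\pi^2,\qquad E|\Delta|^p\le(Cp)^pE\Delta^2\quad(p\ge2). \tag{A1}$$
Now $E\Delta^2=2\operatorname{var}W$, and $Ee^{s(W-EW)}\le Ee^{s\Delta}$ by Jensen's inequality. Expanding the last exponential proves (i).

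By (A1), $E\Delta^4\le C_1E\Delta^2$. Hence the event $\Delta^2>2C_1$ contributes at most half of $E\Delta^2$, and
$$E\Delta^2\le CE\min(\Delta^2,1)\le CE\min(W^2,1).$$
The inequality $\min(x^2,1)\le e\,(e^{-x}-1+x)$ now gives (ii).

For (iii), write $\log|q_i|=\log|q_i/\xi_1^2|+\log\xi_1^2$. The last variable has a finite moment generating function near zero. Apply (i) and Hölder's inequality. $\square$

In the next two lemmas, $A,B$ are positive definite, $Y=A^{1/2}\xi$, and
$$W=\log\frac{\langle AY,Y\rangle}{\langle BY,Y\rangle},\qquad V=W-L(A,A)+L(B,B).$$
The variable $V$ is the conditional mean of (2) given $Y$. Its mean is
$$EV=\tfrac12E\log\|A\xi\|^2+\tfrac12E\log\|B\xi\|^2-E\log\langle BY,Y\rangle=J(A,B).$$

**Lemma 2.** $\operatorname{var}W\le CJ(A,B)$.

*Proof.* Take $A=\operatorname{diag}(a_i)$ and let $b_i=B_{ii}$. Put
$$q_0=\sum a_i^2\xi_i^2,\qquad q_1=\sum a_ib_i\xi_i^2,\qquad q_2=\sum b_i^2\xi_i^2 .$$
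Then $W=W_1+W_2$, with $W_1=\log(q_0/q_1)$ and $W_2=\log(q_1/\langle BY,Y\rangle)$. Also $J=J_1+J_2+J_3$, where
$$J_1=\tfrac12E\log\frac{q_0q_2}{q_1^2},\qquad J_2=EW_2,\qquad J_3=\tfrac12E\log\frac{\|B\xi\|^2}{q_2}.$$
It suffices to prove that $\operatorname{var}W_1\le CJ_1$, $\operatorname{var}W_2\le CJ_2$ and $J_3\ge0$.

Let $x_i=\log(a_ib_i\xi_i^2)$ and $v_i=\log(a_i/b_i)$, so that $W_1=\psi(x+v)-\psi(x)$. Since $\psi$ is convex with Hessian at most the identity,
$$\|\nabla_xW_1\|^2\le2\{\psi(x+v)-\psi(x)-\langle\nabla\psi(x),v\rangle\}\le2\{\psi(x+v)+\psi(x-v)-2\psi(x)\}.$$
The right side has mean $4J_1$. The $x_i$ are independent translates of one log-concave law, with density proportional to $\exp(x/2-e^x/2)$. This law satisfies a Poincaré inequality (Bobkov 1999), and the inequality tensorizes. Hence $\operatorname{var}W_1\le CJ_1$.

Averaging over the signs of the $\xi_i$ turns $\langle BY,Y\rangle$ into $q_1$. So $Ee^{-W_2}=1$, and Lemma 1(ii) gives $\operatorname{var}W_2\le CJ_2$.

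By Schur's theorem, $(b_i)$ is obtained from the eigenvalues of $B$, up to order, by finitely many moves that bring two entries closer and preserve their sum. We check that such a move does not increase $E\log\sum_i\beta_i^2\xi_i^2$. For a move on entries $i,j$, condition on $u=\xi_i^2+\xi_j^2$ and $t=\sum_{l\ne i,j}\beta_l^2\xi_l^2$. Integration over the angle of $(\xi_i,\xi_j)$ gives the conditional mean
$$2\log\frac{(\beta_i^2u+t)^{1/2}+(\beta_j^2u+t)^{1/2}}2 .$$
This does not increase, because $\beta\mapsto(\beta^2u+t)^{1/2}$ is convex. Hence $J_3\ge0$. $\square$

We record two estimates. For symmetric $M$ and $p\ge2$, Bernstein's inequality gives
$$\|\langle M\xi,\xi\rangle-\operatorname{tr}M\|_p\le C(\sqrt p\,\|M\|_{\mathcal S}+p\|M\|_{op}). \tag{A2}$$
If $q=\sum\mu_i\xi_i^2$ with $\sum\mu_i=1$ and $0\le\mu_i\le1/r$, then
$$\|q-1\|_4\le Cr^{-1/2},\qquad\|1/q\|_p\le2\quad\text{for integers }1\le p\le r/4. \tag{A3}$$
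The first bound follows from (A2). For the second, concavity of the logarithm gives $Ee^{-tq}\le(1+2t/r)^{-r/2}$. Integration against $t^{p-1}/\Gamma(p)$ then yields $Eq^{-p}\le\prod_{j=1}^p r/(r-2j)$.

**Lemma 3.** *Let $1\le r\le\min\{r(A),r(B)\}$ and $\delta=\delta(A,B)$. Then $Ee^{-sV}\le e^{-cs\delta^2}$ for $0\le s\le cr$.*

*Proof.* For $0\le s\le c$, Lemmas 1 and 2 give $\log Ee^{-sV}\le-sJ+Cs^2J\le-sJ/2$. By Theorem 1, this settles the case where $r$ is below any fixed constant. We may therefore assume that $r$ is large.

The variable $V$ does not change when $A$ or $B$ is multiplied by a positive number. Take $\|A\|_{\mathcal S}=\|B\|_{\mathcal S}=1$, so that both operator norms are at most $r^{-1/2}$. Then (A3) applies to $q=\|A\xi\|^2$ and $q'=\|B\xi\|^2$. Put
$$\kappa=\operatorname{tr}AB=(1-\delta^2)^{1/2},\quad G=B-\kappa A,\quad M=A^{1/2}GA^{1/2},\quad\zeta=\langle M\xi,\xi\rangle/q .$$
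We have $e^{-W}=\kappa+\zeta$ and
$$\|G\|_{\mathcal S}=\delta,\qquad\operatorname{tr}M=0,\qquad\|M\|_{\mathcal S}\le\delta/\sqrt r,\qquad\|M\|_{op}\le1/r .$$
By (A2), (A3) and Hölder's inequality, $\mu=E\zeta=E\{\langle M\xi,\xi\rangle(1-q)/q\}$ satisfies $|\mu|\le C\delta/r$. In the same way, $\|\zeta\|_p\le C(\sqrt p\|M\|_{\mathcal S}+p\|M\|_{op})$ for integers $2\le p\le r/8$.

Let $s=\lfloor c_1r\rfloor$ for a small constant $c_1$. Put $\bar\kappa=\max(\kappa,1/2)$ and $t=s\mu/\bar\kappa$, so that $|t|\le1/2$. The binomial theorem and $\binom sp\le(es/p)^p$ give
$$E(1+\zeta/\bar\kappa)^s\le1+t+\sum_{p=2}^s\Big\{\Big(\frac{Cs\|M\|_{\mathcal S}}{\sqrt p}\Big)^p+(Cs\|M\|_{op})^p\Big\}\le t+e^{x},\qquad x=\frac{C's^2\delta^2}{r}.$$
Here we used $\sum_{p\ge2}(y/\sqrt p)^p\le e^{2y^2}-1$, $Cs\|M\|_{op}\le1/2$ and $\|M\|_{op}\le\|M\|_{\mathcal S}$. Next, $t+e^x\le(1+t)e^{2x}\le e^{t+2x}$. Since $0\le\kappa+\zeta\le\bar\kappa+\zeta$ and $\bar\kappa\le1-\delta^2/2$, we obtain
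$$s^{-1}\log Ee^{-sW}\le-\delta^2/2+\mu/\bar\kappa+Cc_1\delta^2 . \tag{A4}$$

The term $\mu$ is of first order in $\delta$. We show that it cancels against $L(B,B)-L(A,A)=\frac12E\log(q'/q)$. The inequality $\log y\ge1-1/y$ gives
$$E\log\frac{q'}q\ge E\Big(\frac{q'}q-1\Big)-E\frac{(q'-q)^2}{qq'} .$$
The last expectation is at most $C\|B^2-A^2\|_{\mathcal S}^2\le C\delta^2/r$, because $\operatorname{tr}(B^2-A^2)=0$ and $\|B-A\|_{\mathcal S}^2\le2\delta^2$.

Expand $q'=\kappa^2q+2\kappa\langle A\xi,G\xi\rangle+\|G\xi\|^2$. In the eigenbasis of $A$, the matrices $AG$ and $M$ have the same diagonal, and $q$ is even in each coordinate. Hence $E(\langle A\xi,G\xi\rangle/q)=\mu$. Since $E\|G\xi\|^2=1-\kappa^2$,
$$E(q'/q-1)=2\kappa\mu+E\{\|G\xi\|^2(1-q)/q\}\ge2\kappa\mu-C\delta^2/\sqrt r .$$
Thus $L(B,B)-L(A,A)\ge\kappa\mu-C\delta^2/\sqrt r$. Combining this with (A4) and $0\le1/\bar\kappa-\kappa\le3\delta^2$ gives
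$$s^{-1}\log Ee^{-sV}\le-\delta^2\big(\tfrac12-Cc_1-Cr^{-1/2}\big)\le-\delta^2/4,$$
if first $c_1$ is chosen small and then $r$ is large. Jensen's inequality extends the bound to all smaller $s>0$. $\square$

We combine the bands by Theorem 1(i) of Chen et al. (2015), in the following form. Suppose that $\eta_1,\ldots,\eta_l$ are jointly Gaussian centered vectors whose covariance matrix is at most $K$ times its block diagonal part. Then, for measurable $f_k\ge0$,
$$E\prod_kf_k(\eta_k)\le\prod_k\{Ef_k(\eta_k)^K\}^{1/K}. \tag{A5}$$
By (1), this applies when $\eta_k$ collects the $k$th bands of all the curves, before the gains are applied.

**Proof of Theorem 2.** *Upper bound.* The gains cancel in $T_k$. Let $s_k=c_0\min(n\delta_k^2,r_k)$ for a small absolute constant $c_0$. We claim that
$$Ee^{-s_kT_k}\le e^{-ce_k}\ \text{ if }Y\in\Pi_0,\qquad Ee^{s_kT_k}\le e^{-ce_k}\ \text{ if }Y\in\Pi_1. \tag{A6}$$

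Let $n\ge2$ and $Y\in\Pi_0$. Given $Y$, the $m$ terms (2) are independent with mean $V$. Lemma 1(iii) applies to each of them conditionally, since $\langle Y,X\rangle_k^2$ is a quadratic form in $X_k$. Using Lemma 3 and $s_k\le3c_0m\delta_k^2$, we get
$$Ee^{-s_kT_k}\le e^{Cs_k^2/m}Ee^{-s_kV}\le\exp\{-(c-3Cc_0)s_k\delta_k^2\}.$$
This is the first bound in (A6), because $s_k\delta_k^2=c_0e_k$. Interchanging the groups changes the sign of $T_k$ and gives the second.

Let $n=1$. Then $ET_k=\delta_k^2/36$ under $\Pi_0$, and $ET_k\le-\delta_k^2/36$ under $\Pi_1$ by Theorem 1. Since $s_k=c_0\delta_k^2$, Lemma 1(iii) gives (A6).

Apply (A5) with $f_k=\exp(\mp s_kT_k/K)$ and use Markov's inequality. The probability that $D_l$ is zero or has the wrong sign is at most $\exp(-c\sum_{k\le l}e_k/K)$. This proves the upper bound when $\mathcal E_n<\infty$. When $\mathcal E_n=\infty$, these probabilities are summable along $l_j$, and the Borel–Cantelli lemma gives zero error.

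*Lower bound.* Assume $n_1=n$, and take all gains equal to one. We construct a prior on $\mathcal G$ under which the bands are independent. Fix $k$, and write $r=r_k$, $d=\dim H_k$ and $\varepsilon^2=2\delta_k^2\le1/2$. Let $O$ be a Haar distributed orthogonal $r\times r$ matrix, and set
$$\Sigma_O=\begin{pmatrix}I&\varepsilon O\\\varepsilon O^{\top}&I\end{pmatrix},\qquad A_k=I_{2r}\oplus d^{-1/2}I_{d-2r},\qquad B_k=\Sigma_O\oplus d^{-1/2}I_{d-2r}.$$
Then $r(A_k)\ge2r$, $r(B_k)\ge2r(1+\varepsilon^2)/(1+\varepsilon)^2\ge r$, and
$$\delta(A_k,B_k)^2\ge\frac{2r\varepsilon^2}{2r(1+\varepsilon^2)+1}\ge\delta_k^2 .$$
Multiplying both matrices by a known small constant in each band makes the total trace finite and does not change the experiment.

The curves from $\Pi_0$ and the last $d-2r$ coordinates carry no information. Let $\nu_N$ be the law of $N$ vectors that are independent $N(0,\Sigma_O)$ given $O$. Let $\gamma_N$ be the law of $N$ independent standard normal vectors, and put $\mathcal D_N=\mathrm{KL}(\nu_N\|\gamma_N)$. The divergence between the two hypotheses in band $k$ is
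$$\mathrm{KL}(\nu_{n+1}\|\nu_n\otimes\gamma_1)=\mathcal D_{n+1}-\mathcal D_n .$$
The increment $\mathcal D_{N+1}-\mathcal D_N$ is the expected divergence from $\gamma_1$ of the law of one vector given $N$ others. By convexity and exchangeability it is nondecreasing in $N$, and it is at most its value given $O$. Therefore
$$\mathcal D_{n+1}-\mathcal D_n\le\min\Big\{\frac{\mathcal D_{2n}}n,\;-\frac r2\log(1-\varepsilon^2)\Big\}. \tag{A7}$$

We bound $\mathcal D_N$ by the second moment method, as in Cai & Ma (2013). With $O'$ an independent copy of $O$, Jensen's inequality and a Gaussian integral give
$$e^{\mathcal D_N}\le\int\Big(\frac{d\nu_N}{d\gamma_N}\Big)^2d\gamma_N=E\det\{I-(\Sigma_O-I)(\Sigma_{O'}-I)\}^{-N/2}=E\det(I-\varepsilon^2O)^{-N}.$$
By Molien's formula, the coefficient of $t^j$ in $E\det(I-tO)^{-N}$ is the dimension of the space of orthogonally invariant homogeneous polynomials of degree $j$ in $N$ vectors of $\mathbb R^r$. These invariants are generated by the $N(N+1)/2$ inner products (Weyl 1939). Hence
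$$e^{\mathcal D_N}\le(1-\varepsilon^4)^{-N(N+1)/2}.$$
It follows that $\mathcal D_{2n}/n\le(2n+1)\cdot\frac43\varepsilon^4\le16n\delta_k^4$. The second term in (A7) is at most $2r\delta_k^2$. Summing over the bands, the total divergence is at most $16\mathcal E_n$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-16\mathcal E_n}$. This proves the lower bound.

The criterion for zero risk follows from $\delta_k^4\le e_k\le n\delta_k^4$.

*One curve per group.* Let $P$ be a uniformly random projection of rank $r_k$ in $H_k$, independent across bands, and put $\Sigma_k=P+\eta_k(I-P)$. For small $\eta_k>0$ we have $r(\Sigma_k)\ge r_k$ and $\delta(I,\Sigma_k)\ge1/2$, since $\delta(I,\Sigma_k)^2\to1-r_k/\dim H_k\ge1/2$ as $\eta_k\to0$. Rescale to finite trace as before, and let the gains scale every band to norm one.

Compare $(A_k,B_k)=(I,\Sigma_k)$ and $Y\in\Pi_0$ with $(A_k,B_k)=(\Sigma_k,I)$ and $Y\in\Pi_1$. In each case only one curve depends on $P$. All observed unit vectors are therefore independent and uniform in both cases. Hence $R(1,1)\ge1/2$, and a fair coin attains this value. $\square$

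**Proof of Theorem 3.** (a) The variables $G_k/\pi_k^2$ are independent and have bounded variances. Their means are $\rho_k^2$ under $\Pi_0$ and $-\rho_k^2$ under $\Pi_1$. By the Abel–Dini theorem, $\sum w_k^2<\infty$ and $\sum w_k\rho_k^2=\infty$. The centered series converges almost surely by Kolmogorov's theorem, which proves (a).

(b) In this part, constants may depend on the pair and on $N=n_0+n_1+1$. Consider a large $k$, omit the band index, and write $r=r_k^*$, which tends to infinity. Normalize $\operatorname{tr}A=\operatorname{tr}B=1$. The inequalities $r\|A\|_{op}^2\le\|A\|_{\mathcal S}^2\le\|A\|_{op}$ give $\|A\|_{\mathcal S}^2\le\|A\|_{op}\le1/r$, and likewise for $B$. So (A3) applies to $q=\|X\|^2=\sum a_i\xi_i^2$.

In the eigenbasis of $A$, the matrix $S_0$ is diagonal, with entries $a_iE(\xi_i^2/q)=a_i\{1+O(r^{-1/2})\}$. The same holds for $B$ and $S_1$. Hence
$$\pi\asymp\|A\|_{\mathcal S}+\|B\|_{\mathcal S},\qquad\tilde\rho:=\frac{\|A-B\|_{\mathcal S}}{\|A\|_{\mathcal S}+\|B\|_{\mathcal S}}=\rho+O(r^{-1/2}).$$
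The Cauchy–Schwarz inequality, (A2) and (A3) now give $E\langle U,U'\rangle^4\le C\pi^4$. All members of $\mathcal O$ have the same $\rho_k$ and $\pi_k$, so part (a) proves sufficiency.

Suppose next that $\sum\rho_k^4<\infty$, so that $\sum\tilde\rho_k^4<\infty$. Independently in each band, draw a Haar orthogonal map and interchange $A$ and $B$ with probability $1/2$. Let the gains scale every band to norm one. The law of the $N$ observed unit vectors is orthogonally invariant, so their pairwise cosines are sufficient. Let $\nu_{gk}$ be the law of the cosines in band $k$ when $Y\in\Pi_g$.

For every $k$ the laws $\nu_{0k}$ and $\nu_{1k}$ are equivalent, because all the Gaussian vectors are nondegenerate. Write $h$ for the Hellinger distance. By Kakutani's theorem it suffices to show that $\sum_kh^2(\nu_{0k},\nu_{1k})<\infty$. The product laws are then equivalent, and the Bayes error is positive.

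Put $v=(\|A\|_{\mathcal S}^2+\|B\|_{\mathcal S}^2)/2$. Then
$$\|A\|_{\mathcal S}^2=v(1+t),\quad\|B\|_{\mathcal S}^2=v(1-t),\quad\operatorname{tr}AB=v(1-u),\qquad|t|\le2\tilde\rho,\quad0\le u\le2\tilde\rho^2 .$$
Fix the hypothesis and the outcome of the interchange. The cosines are those of independent vectors $X_a\sim N(0,\Sigma_a)$, $a\le N$, with $\Sigma_a\in\{A,B\}$. Let $\sigma_{ab}^2=\operatorname{tr}\Sigma_a\Sigma_b$, and define
$$F_{ab}=\frac{\langle X_a,X_b\rangle}{\sigma_{ab}}\quad(a<b),\qquad F_{aa}=\frac{\|X_a\|^2-1}{\sqrt2\,\sigma_{aa}} .$$
The vector $F$ lies in the second Wiener chaos and has identity covariance. It has a density once $\dim H_k\ge N$.

We use Theorem 1.1 of Nourdin et al. (2014). For a sequence of such vectors of fixed dimension with $\Delta=E\|F\|^4-E\|\xi\|^4\to0$, it states that $\mathrm{KL}(F\|\xi)=O(\Delta|\log\Delta|)$. Here each coordinate of $F$ is a centered quadratic form whose matrix satisfies $\|M\|_{\mathcal S}^2=1/2$ and $\|M\|_{op}^2\le C/r$. The quantity $\Delta$ is a sum of fourth cumulants, each a fixed linear combination of traces of products of four such matrices. Thus $\Delta\le C/r$ and $h^2(F,\xi)\le C(\log r)/r$.

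The cosines divided by $\sqrt v$ equal
$$\frac{\sigma_{ab}}{\sqrt v}\,F_{ab}\,(1+\sqrt2\sigma_{aa}F_{aa})^{-1/2}(1+\sqrt2\sigma_{bb}F_{bb})^{-1/2}.$$
Replace $F$ by $\xi$ in this expression, setting it to zero where it is undefined. Since $\sigma_{aa}^2\le1/r$, all the numbers $\sqrt2\sigma_{aa}|\xi_{aa}|$ are at most $1/2$ with probability at least $1-C/r$. Given such values of the $\xi_{aa}$, the entries are independent centered normal variables. Their variances differ from $\sigma_{ab}^2/v$ by a relative amount at most $Cr^{-1/2}\max_a|\xi_{aa}|$.

Let $\Gamma$ be the law of independent $N(0,\sigma_{ab}^2/v)$ variables, $a<b$. By convexity of $h^2$ and the triangle inequality, the law of the rescaled cosines is within squared Hellinger distance $C(\log r)/r$ of $\Gamma$.

The variances in $\Gamma$ belong to $\{1+t,1-t,1-u\}$, and the interchange replaces $t$ by $-t$. Let $f_{t,u}$ be the density of $\Gamma$ relative to the standard normal law $\gamma$. Near the origin, $(t,u)\mapsto f_{t,u}$ is twice continuously differentiable in $L^2(\gamma)$, and $f_{0,0}=1$. The term linear in $t$ cancels in the average, so
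$$\big\|\tfrac12(f_{t,u}+f_{-t,u})-1\big\|_{L^2(\gamma)}\le C(t^2+u)\le C\tilde\rho^2 .$$
This norm bounds the Hellinger distance of the mixture from $\gamma$, under either hypothesis. For all large $k$ we conclude that
$$h^2(\nu_{0k},\nu_{1k})\le C\{\tilde\rho_k^4+(\log r_k^*)/r_k^*\},$$
which is summable. $\square$

**Proof of Theorem 4.** Each series in the theorem has the form $\sum w_kT_k$, where $T_k$ depends only on the $k$th bands and satisfies Lemma 1(iii). We first show that the centered series converges.

For a finite interval $I$, put $S_I=\sum_{k\in I}w_k(T_k-ET_k)$ and $\sigma_I^2=\sum_{k\in I}w_k^2$. If $\sigma_I>0$, then (A5) gives $E\exp\{\pm cS_I/(K\sigma_I)\}\le C$. Hence $ES_I^4\le CK^4\sigma_I^4$ for every $I$. By Theorem 1 of Móricz (1976), such a bound for all intervals implies the same bound, with a larger constant, for the maximum over the initial segments of $I$. Since $\sum w_k^2<\infty$, the centered series converges almost surely. It remains to examine the means.

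(a) If $X$ and $Z$ belong to the same group, then $EQ_k=0$ for all $X',Z'$. Otherwise choose $X'$ from the group of $X$ and $Z'$ from the group of $Z$. Theorem 1 gives $EQ_k\ge\delta(A_k,B_k)^2/18$, and the series diverges.

(b) Omit the band index, and let $X\sim N(0,A)$, $Z\sim N(0,B)$ and $\eta=\|X\|^2-\|Z\|^2$. If $A=B$, then $(X+Z)/\sqrt2$ and $(X-Z)/\sqrt2$ are independent copies of $X$. So $\eta$ has the law of $2\langle X,Z\rangle$, and $ET_k=0$.

In general, let $\eta_A=2\langle X,X'\rangle$ and $\eta_B=2\langle Z,Z'\rangle$, where the primes denote independent copies. The characteristic functions satisfy
$$E\cos t\eta\le\det(I+4t^2A^2)^{-1/4}\det(I+4t^2B^2)^{-1/4}\le\tfrac12E\cos t\eta_A+\tfrac12E\cos t\eta_B .$$
Insert this in the identity $\frac12\log(1+x^2/\tau^2)=\int_0^\infty(1-\cos tx)e^{-\tau t}\,dt/t$, add $\log\tau$ to both sides, and let $\tau\downarrow0$. We obtain
$$E\log|\eta|\ge\log2+\tfrac12L(A,A)+\tfrac12L(B,B).$$
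Hence $ET_k\ge J(A,B)/2\ge\delta(A,B)^2/36$, and the series diverges for distinct groups. $\square$
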